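\documentclass{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mset}{\mathbf{M}}
\newcommand{\graph}{\mathbf{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jsr}{\hat\rho}
\newcommand{\subs}[1]{\mathcal{#1}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Two undecidable questions on sharpening the boundedness and dead-beat
criteria for constrained switching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Philippe, Millerioux and Jungers proved two theorems on $n$-dimensional linear
switching systems constrained by an automaton with node set $V$. A linearly
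connected system with growth rate one is bounded if a set of irreducible nodes
meets every cycle, and a dead-beat stable system vanishes within $n|V|$ steps.
We ask how far these theorems can be improved for a given automaton, over all
real matrices of all dimensions.\\
We first prove that it is undecidable whether a given set of nodes can replace
the set that meets every cycle. This holds for a single node of a deterministic
automaton on two modes, and the dimension of the smallest counterexample has no
computable bound.\\
Second, for nondeterministic automata on any number of modes, we prove that it
is undecidable whether $n|V|$ is optimal up to an additive constant. We also
give an automaton on seven nodes whose worst-case horizon is
$7n-\Theta(\sqrt n)$. When all edges carry distinct labels, both questions are
answered in polynomial time.
\end{abstract}

\end{frontmatter}

\section{Introduction}

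A discrete-time linear switching system evolves according to
$$x_{t+1}=A_{\sigma(t)}x_t,$$
where the mode $\sigma(t)$ selects a matrix from a finite set
$\mset\subset\R^{n\times n}$. In applications such as control under packet losses
or controller failures, only some sequences of modes can occur (see e.g.\
\cite{PEDJ}). They are described by an \emph{automaton} $\graph(V,E)$, a finite
strongly connected directed graph whose edges $(v,w,\sigma)$ are labeled by modes.
Loops and parallel edges are allowed. The \emph{constrained switching system}
$S(\graph,\mset)$ uses the sequences that can be read along paths of $\graph$.

For a path $p$ with labels $\sigma_1,\dots,\sigma_t$, let
$A_p=A_{\sigma_t}\cdots A_{\sigma_1}$. The growth rate of the system is its
\emph{constrained joint spectral radius} \cite{Dai},
$$\jsr(S)=\lim_{t\to\infty}\max_{|p|=t}\|A_p\|^{1/t}.$$
The system is \emph{bounded} if $\sup_p\|A_p\|<\infty$. It is \emph{dead-beat
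stable} if for some $T$ all paths of length $T$ have $A_p=0$. We call the least
such $T$ its \emph{horizon}.

Under arbitrary switching, an irreducible set of matrices with growth rate one
has bounded products, and the horizon is at most $n$ (see \cite{Jungers},
Chapter~2). Philippe, Millerioux and Jungers \cite{PMJ} extended both facts to
automata with the help of three notions.

\begin{definition}[\cite{PMJ}]
A subspace is \emph{invariant at} a node $v$ if $A_c$ maps it into itself for
every cycle $c$ on $v$. The node is \emph{irreducible} if only $\{0\}$ and $\R^n$
are invariant at $v$. The system is \emph{linearly connected} if for all nodes
$v,w$, some path $p$ from $v$ to $w$ has $A_p\neq0$. A set of nodes is
\emph{unavoidable} if it meets every cycle of $\graph$.
\end{definition}

\begin{theorem}[\cite{PMJ}, Theorem 2.2]\label{thm:pmj1}
A linearly connected system with $\jsr(S)=1$ and with an unavoidable set of
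irreducible nodes is bounded.
\end{theorem}

\begin{theorem}[\cite{PMJ}, Theorem 3.1]\label{thm:pmj2}
A system has $\jsr(S)=0$ if and only if it is dead-beat stable with horizon at
most $n|V|$.
\end{theorem}

Neither unavoidability nor the number $n|V|$ takes the labels into account. One
may therefore hope for sharper statements tailored to the automaton at hand. The
first part of this paper concerns the weakest possible substitute for
unavoidability.

\begin{definition}
Let $V^*$ be a set of nodes of $\graph$. A \emph{counterexample} for $V^*$ is an
unbounded, linearly connected system on $\graph$, of any dimension, with
$\jsr(S)=1$ and with all nodes of $V^*$ irreducible. The set $V^*$ is
\emph{sufficient} if it has no counterexample.
\end{definition}

Theorem~\ref{thm:pmj1} says that unavoidable sets are sufficient. The converse
fails.

\begin{example}
Take the automaton with edges $(v,w,1)$, $(w,v,2)$ and $(w,w,3)$. The loop avoids
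$v$. Suppose that $v$ is irreducible and $n\ge2$. Then $A_1\ne0$, and $A_1$ is
invertible because its kernel is invariant at $v$. If $\subs X$ is invariant at
$w$, then $A_1^{-1}\subs X$ is invariant at $v$. Hence $w$ is irreducible too, as
it trivially is for $n=1$, and $\{v\}$ is sufficient.
\end{example}

We prove that sufficiency is undecidable (Theorem~\ref{thm:bounded}). Thus every
decidable condition on $(\graph,V^*)$ that can replace unavoidability in
Theorem~\ref{thm:pmj1} misses some sufficient sets.

The second part concerns the best possible substitute for $n|V|$.

\begin{definition}
The \emph{worst-case horizon} $h_\graph(n)$ is the largest horizon of a dead-beat
stable system of dimension $n$ on $\graph$. The \emph{slack} is
$d_\graph(n)=n|V|-h_\graph(n)\geq0$.
\end{definition}

The slack is bounded exactly when Theorem~\ref{thm:pmj2} is optimal for $\graph$
up to an additive constant. We prove that this is undecidable as well
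(Theorem~\ref{thm:deadbeat}).

Blondel and Tsitsiklis \cite{BT} showed that boundedness is undecidable for a
given pair of rational matrices. Our two problems are of another kind, since
their input is a labeled graph and contains no matrix. For given matrices, the
irreducibility of a node is decidable, and dead-beat stability is decidable in
polynomial time \cite{PMJ}. Cicone, Guglielmi and Protasov \cite{CGP} developed
another irreducibility criterion, based on families of subspaces indexed by the
nodes, and we use such families too. To our knowledge, neither sufficiency nor
the boundedness of the slack has been studied before.

The undecidability comes from a theorem of Slofstra \cite{Slofstra} on nonlocal
games, which rests on groups built by Kharlampovich, Myasnikov and Sapir
\cite{KMS}. Related results are known for subspace arrangements \cite{KY} and for
database dependencies \cite{CV}. In the latter, as in Section~\ref{sec:bounded},
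inclusion constraints are combined with injectivity constraints. Our contribution
is to force matrix equations through the irreducibility of a single node, or
through the length of a single trajectory.

The paper is organized as follows.\\
Section~\ref{sec:bounded} treats sufficiency. We present the source problem in
Subsection~\ref{sub:proj}, the reduction in Subsection~\ref{sub:proof1}, and an
exact criterion for distinct labels in Subsection~\ref{sub:distinct}.\\
Section~\ref{sec:deadbeat} treats the slack, and ends with an explicit example.

\subsection*{Notations}
A cycle on $v$ is any nonempty path from $v$ to $v$. An automaton is
\emph{deterministic} if the edges leaving any one node have different labels. A
label is \emph{private} if only one edge carries it, and $\graph$ has
\emph{distinct labels} if all labels are private. Words are read from left to
right, so the word $ab$ has the matrix $A_bA_a$. A projector is an idempotent
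linear map, not necessarily orthogonal. The Kronecker product is written
$\otimes$.

\section{Relaxing unavoidability in the boundedness criterion}
\label{sec:bounded}

Our first result shows that undecidability sets in as soon as a set is one node
short of being unavoidable.

\begin{theorem}\label{thm:bounded}
Consider deterministic automata $\graph(V,E)$ on two modes, given with two nodes
$v,w$ such that $\{v,w\}$ is unavoidable.
\begin{enumerate}
\item[(a)] No algorithm decides whether $\{v\}$ is sufficient.
\item[(b)] No computable function of $|V|$ bounds the dimension of the smallest
counterexample for $\{v\}$ in all cases where there is one.
\end{enumerate}
\end{theorem}

\subsection{An undecidable problem on projectors}\label{sub:proj}

The following is an algebraic form of a synchronous game \cite{HMPS}.

\begin{definition}
A \emph{projector problem} $\Pi$ consists of a finite set $Q$ of symbols,
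partitioned into nonempty \emph{families} $Q_1,\dots,Q_r$, and of a set
$C\subseteq Q\times Q$ of \emph{conflicts}. Every ordered pair of distinct symbols
of one family is a conflict. A \emph{solution} on a real vector space
$\subs W\ne\{0\}$ is a list of linear maps $P_s:\subs W\to\subs W$ with
\begin{equation}\label{eq:proj}
\sum_{s\in Q_i}P_s=I\quad(1\le i\le r),\qquad P_tP_s=0\quad((s,t)\in C).
\end{equation}
The problem is \emph{solvable} if it has a finite-dimensional solution. It is
\emph{contradictory} if it has no solution, even in infinite dimension.
\end{definition}

In a solution, the maps of each family are the projectors of a direct sum
decomposition. A symbol in conflict with itself has $P_s=0$. By adding such dummy
symbols we can give all families the same size $q\ge2$ without changing the
solutions.

The \emph{solution group} of a linear system over $\mathbb Z_2$ has one generator
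for each variable and a central generator $J$, all with square $1$. The variables
of each equation commute, and their product is $J^b$, where $b$ is the right-hand
side of that equation.

\begin{theorem}[Slofstra \cite{Slofstra}, Theorem 1.3 with Theorems 3.2 and 3.3]
\label{thm:slofstra}
For every computable function $f$ there are linear systems
$\Lambda_1,\Lambda_2,\dots$ over $\mathbb Z_2$, with $\Lambda_\ell$ computable in
time $\exp(O(\ell))$, that have two properties. For each $\ell$, either $J=1$ in
the solution group of $\Lambda_\ell$, or $J$ acts nontrivially in a
finite-dimensional complex representation of this group. Any algorithm deciding
which case holds takes time at least $f(N)$ on some $\ell\le N$, for all large $N$.
\end{theorem}

We use it in the following form.

\begin{lemma}\label{lem:insep}
No algorithm halts on all projector problems, accepts the solvable ones and
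rejects the contradictory ones.
\end{lemma}
\begin{proof}
Given a linear system, create one family per equation. It consists of a dummy
symbol and of the satisfying assignments $s$ of the variables of that equation.
Two assignments conflict if they disagree on a common variable.

Suppose that $J$ acts nontrivially in a finite-dimensional representation.
Restrict to the eigenspace $J=-I$, viewed as a real space. The joint
eigenprojectors of the variables of each equation form a solution.

Conversely, given any solution, let $X_{ij}=\sum_s(-1)^{s(j)}P_s$ for a variable
$j$ of equation $i$, the sum being over the assignments in $Q_i$. By
\eqref{eq:proj}, $X_{i'j}X_{ij}=I$ whenever $j$ occurs in equations $i$ and $i'$.
So $X_{ij}$ has square $I$ and does not depend on $i$. These maps, with $I$ for
unused variables, represent the solution group with $J=-I$. Hence the problem is
contradictory if $J=1$.

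Suppose now that the algorithm exists, and precede it by this translation. Its
largest running time $T(N)$ on linear systems of size at most $N$ is computable.
For any sequence as in Theorem~\ref{thm:slofstra} and all large $N$, it decides
the cases $\ell\le N$ in time at most $2^{N^2}+T(2^{N^2})$. Choosing a computable
$f$ that grows faster gives a contradiction.
\end{proof}

Both reductions will produce subspaces rather than projectors, and the second
will produce them with errors.

\begin{lemma}\label{lem:round}
Let $\subs U_s,\subs K_s$ $(s\in Q)$ be subspaces of a finite-dimensional space
$\subs W$. Assume that $\subs U_s\subseteq\subs K_t$ for all $(s,t)\in C$, and that
for every family
$$\dim\bigcap_{s\in Q_i}\subs K_s\le\delta,\qquad
\sum_{s\in Q_i}\dim\subs U_s\ge\dim\subs W-\delta.$$
\begin{enumerate}
\item[(a)] If $\delta=0$ and $\subs W\neq\{0\}$, then $\Pi$ has a solution on
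$\subs W$.
\item[(b)] If $\Pi$ is contradictory, then $\dim\subs W\le\kappa\delta$, where
$\kappa$ depends only on $\Pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s\in Q_i$, the space $\subs U_s\cap\subs K_s$ lies in every $\subs K_t$ with
$t\in Q_i$, so its dimension is at most $\delta$. Choose a projector $P_s$ whose
image is a complement of this space in $\subs U_s$ and whose kernel contains
$\subs K_s$. Then $P_tP_s=0$ for all $(s,t)\in C$. In particular
$\sum_{s\in Q_i}P_s$ is a projector of rank $\sum_{s\in Q_i}\rank P_s$, whence
$$\rank\Big(I-\sum_{s\in Q_i}P_s\Big)\le(|Q|+1)\delta.$$
This proves (a).

For (b), consider the unital real algebra presented by the relations
\eqref{eq:proj}. It is zero, since otherwise left multiplication on it would be a
solution. Hence there is an identity $1=\sum_{l=1}^{\kappa'}\alpha_lR_l\beta_l$
between noncommutative polynomials, in which each $R_l$ is a defining relator.
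Substituting our projectors and taking ranks gives
$\dim\subs W\le\kappa'(|Q|+1)\delta$.
\end{proof}

\subsection{The proof of Theorem \ref{thm:bounded}}\label{sub:proof1}

Let $\Pi$ have $r$ families of size $q\ge2$. Rename the symbols so that
$$Q_i=\{i(q+1)+1,\dots,i(q+1)+q\},$$
and put $m=(r+1)(q+1)$ and $L=4m+2q+2$. Then $Q\subset\{3,\dots,m-1\}$. Moreover,
\begin{equation}\label{eq:window}
\text{any $q$ consecutive residues modulo $m$ form a family or include a residue
outside $Q$.}
\end{equation}
The automaton $\graph_\Pi$ has the modes $a,b$. It joins $v$ and $w$ by paths
carrying the following \emph{basic words}:
$$
\begin{array}{lll}
w\to w:& b,\quad a^m,\quad a^s\,b\,a^{2m-s} & (s\in Q),\\[2pt]
w\to v:& a^s\,b\,a^{m-s+t}\,b\,a & ((s,t)\in C),\\[2pt]
v\to w:& a^i\,b\,a^{L-i-1} & (1\le i\le q),\\[2pt]
v\to v:& \text{all words } a^i\,b\,z\,b\,a^j \text{ of length } L
& (1\le i,j\le q,\ z\in\{a,b\}^*).
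\end{array}
$$
No basic word is a prefix of another one with the same source. We let paths with
the same source share their common prefixes. The resulting automaton is
deterministic and strongly connected, and $\{v,w\}$ is unavoidable.

Two lemmas relate its counterexamples to the solutions of $\Pi$. In both, $A$ and
$B$ denote the matrices of $a$ and $b$.

\begin{lemma}\label{lem:sound}
If $\{v\}$ has a counterexample of dimension $n$, then $\Pi$ has a solution of
dimension less than $n$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:pmj1}, the node $w$ is reducible. Let $\subs X$ be invariant
at $w$, with $0<\dim\subs X<n$. Since $n\ge2$ and $v$ is irreducible, some cycle
on $v$ has a nonzero product. We claim that
\begin{equation}\label{eq:joint}
\bigcap_{i=1}^q\Ker(BA^i)=\{0\},\qquad\sum_{j=1}^q\im(A^jB)=\R^n.
\end{equation}
Every cycle on $v$ begins with some $a^ib$ and ends with some $ba^j$, where
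$1\le i,j\le q$. Its product therefore vanishes on the first space and has its
image in the second. So both spaces are invariant at $v$, the first is proper and
the second is nonzero. This proves \eqref{eq:joint}. In particular, $A$ is
invertible.

Let $\subs Y$ be the sum of the spaces $A_p\subs X$ over all paths $p$ from $w$ to
$v$. It is invariant at $v$, and every path from $v$ to $w$ maps it into
$\subs X$. If $\subs Y=\R^n$, then
$$\subs X\supseteq\sum_{i=1}^q\im(A^{L-i-1}BA^i)
=A^{L-q-2}\sum_{j=1}^q\im(A^jB)=\R^n,$$
which is false. Hence $\subs Y=\{0\}$.

The cycle $a^m$ gives $A^m\subs X=\subs X$. The cycle $a^sba^{2m-s}$ then shows
that $T_s=A^{m-s}BA^s$ maps $\subs X$ into itself. For $(s,t)\in C$, the
corresponding word from $w$ to $v$ has the matrix $ABA^tT_s$. It vanishes on
$\subs X$, and hence so does $T_tT_s$.

Finally, if $T_sx=0$ for all $s\in Q_i$, then $A^{i(q+1)}x$ lies in the first
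space of \eqref{eq:joint}, so $x=0$. This also implies
$\sum_{s\in Q_i}\dim T_s\subs X\ge\dim\subs X$. Lemma~\ref{lem:round}(a) now
applies to $\subs W=\subs X$, $\subs U_s=T_s\subs X$ and
$\subs K_s=\subs X\cap\Ker T_s$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\Pi$ is solvable, then $\{v\}$ has a counterexample.
\end{lemma}
\begin{proof}
Take a solution on $\R^k$ with $k$ minimal. Its maps $P_s$ have no common
invariant subspace other than $\{0\}$ and $\R^k$, because a solution restricts to
such a subspace.

We work in $\R^n=\R^m\otimes\R^k$. The canonical basis $e_0,\dots,e_{m-1}$ of
$\R^m$ is indexed modulo $m$, and $\mathbf 1=\sum_ce_c$. Put $P_c=I$ for
$c\notin Q$, and define
$$A_0=\sum_ce_{c+1}e_c^\top\otimes I,\qquad P=\sum_ce_ce_c^\top\otimes P_c,\qquad
N=e_0e_1^\top\otimes I,\qquad B_0=P+N.$$
The counterexample will be
$$A=\varepsilon A_0,\qquad B=B_0-\eta\,(\mathbf 1e_2^\top\otimes I),$$
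for suitable small $\eta,\varepsilon>0$.

\emph{Claim 1: For the matrices $A_0,B_0$, the basic words from $v$ to $v$ have
no common invariant subspace other than $\{0\}$ and $\R^n$.}

We have $P^2=P$, $PN=NP=N$ and $N^2=0$. Thus $B_0=(I+N)P=P(I+N)$ has the same
kernel and image as $P$. By \eqref{eq:window}, the pair $A_0,B_0$ satisfies
\eqref{eq:joint}.

Also $B_0^\ell=P+\ell N$ for $\ell\geq1$, and $A_0^m=I$. Therefore
$$mN=B_0^\ell-B_0^{\ell-m}A_0^m\quad(\ell>m),\qquad
e_ce_d^\top\otimes P_s=A_0^{c-s}B_0A_0^s\,N\,A_0^{1-d}\quad(s\in Q).$$
Reduce the exponents of $A_0$ in the second identity modulo $m$. It follows that,
for each $\ell\ge4m$, the matrix $e_ce_d^\top\otimes P_s$ is a linear combination
of products of length exactly $\ell$. In a basic word from $v$ to $v$, the factor
$z$ is an arbitrary word of length $L-i-j-2\ge4m$. A common invariant subspace
$\subs Y\ne\{0\}$ is thus invariant under all matrices
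$$A_0^jB_0\,(e_ce_d^\top\otimes P_s)\,B_0A_0^i\qquad(1\le i,j\le q).$$

Let $\subs H\subseteq\R^k$ be spanned by all block components of all vectors in
the spaces $B_0A_0^i\subs Y$, $1\le i\le q$. By \eqref{eq:joint},
$\subs H\ne\{0\}$. The invariance of $\subs Y$ gives
\begin{equation}\label{eq:H}
A_0^jB_0(e_c\otimes P_s\subs H)\subseteq\subs Y
\qquad\text{for all $c$, all $s\in Q$ and }1\le j\le q.
\end{equation}
For $c=0$ and $j=1$ this reads $e_1\otimes P_s\subs H\subseteq\subs Y$. The matrix
$B_0A_0$ maps this space onto $e_2\otimes P_s\subs H$, so
$P_s\subs H\subseteq\subs H$. Hence $\subs H=\R^k$. Summing \eqref{eq:H} over
$c$, $j$ and $s\in Q_1$, and using \eqref{eq:joint}, we get $\subs Y=\R^n$.

\emph{Claim 2: There is $\eta\in(0,1)$ such that, for all $\varepsilon>0$, the
node $v$ is irreducible and the system is linearly connected.}

Neither property depends on $\varepsilon$, so take $\varepsilon=1$. The
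irreducibility of a finite set of matrices is an open condition, by compactness of
the Grassmannians. By Claim 1, $v$ is irreducible for all small $\eta$.

The product of a word with $t$ letters $b$ is a polynomial in $\eta$. Its
coefficient of $\eta^t$ is, up to sign, a product of the matrices $A_0$ and
$\mathbf 1e_2^\top\otimes I$. Both fix every vector $\mathbf 1\otimes x$, so this
coefficient is nonzero. For $\eta$ outside a countable set, no product vanishes.
Fix such a small $\eta$.

\emph{Claim 3: For small $\varepsilon$, the system is unbounded and $\jsr(S)=1$.}

Let $\subs X_w=e_0\otimes\R^k$ and $\subs X_v=\{0\}$. The matrices $B$ and $B_0$
agree on every block $e_c\otimes\R^k$ with $c\neq2$. Hence the basic words from
$w$ to $w$ preserve $\subs X_w$. Those from $w$ to $v$ vanish on $\subs X_w$,
because $P_tP_s=0$. So each basic word maps the subspace of its source into that
of its destination. Its matrix is block triangular, with one diagonal block acting
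between these subspaces and the other between the quotients.

The matrix $B$ is the identity on $\subs X_w$. In $\R^n/\subs X_w$, it acts as a
projector on the image of the blocks $c\ne2$, and as $(1-\eta)I$ modulo this image.
It is therefore diagonalizable on $\R^n/\subs X_w$, with eigenvalues in $[0,1]$.
Choose norms on the subspaces and the quotients for which both diagonal blocks of
$B$ have norm at most one. Every other basic word contains the letter $a$, so its
diagonal blocks have norm at most one when $\varepsilon$ is small.

A product along $t$ consecutive basic words then has norm $O(t)$. Every path is
of this form, apart from two end pieces of bounded length. Thus $\jsr(S)\le1$. On
the other hand, the loop $b$ on $w$ gives
$$B^t(e_1\otimes x)=(e_1+te_0)\otimes x.$$
So the system is unbounded, and $\jsr(S)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
The automaton $\graph_\Pi$ is computable from $\Pi$. By Lemmas~\ref{lem:sound}
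and~\ref{lem:complete}, $\{v\}$ is sufficient if and only if $\Pi$ is not
solvable. Lemma~\ref{lem:insep} gives (a).

Suppose that a computable function $g$ were a bound as in (b). Then a solvable
$\Pi$ would have a solution of dimension less than $g(|V|)$. The existence of a
real solution in a given dimension is decidable \cite{Tarski}. Solvability would
be decidable, contrary to Lemma~\ref{lem:insep}.
\end{proof}

\subsection{An exact criterion for automata with distinct labels}
\label{sub:distinct}

The difficulty comes from labels shared by several edges. To see this, call a set
of nodes \emph{closed} if, whenever one of its nodes has a single outgoing edge or
a single incoming edge, the other end of that edge is in the set. The
\emph{closure} of $V^*$ is the smallest closed set containing it.

\begin{proposition}\label{prop:closure}
If the closure of $V^*$ is unavoidable, then $V^*$ is sufficient. If it is not
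unavoidable and $\graph$ has distinct labels, then $V^*$ has a counterexample of
dimension $4$. For distinct labels, sufficiency is thus decidable in polynomial
time.
\end{proposition}
\begin{proof}
For the first statement, it is enough to show that the irreducible nodes of a
system form a closed set. This is clear for $n=1$, so let $n\ge2$ and let $v$ be
irreducible. If $(v,u,\sigma)$ is the only edge leaving $v$, then $A_\sigma\ne0$
and $\Ker A_\sigma$ is invariant at $v$. So $A_\sigma$ is invertible. If $\subs X$
is invariant at $u$, then $A_\sigma^{-1}\subs X$ is invariant at $v$, and hence
$u$ is irreducible. If $(u,v,\sigma)$ is the only edge entering $v$, argue
likewise with $\im A_\sigma$ and $A_\sigma\subs X$.

For the second statement, fix a cycle $c$ without repeated nodes that avoids the
closure, and let $R=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. If
$c$ is all of $\graph$, then $V^*$ is empty and we put $R\oplus R$ on every edge.

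Otherwise we use a theorem of Le Bruyn and Procesi (\cite{LP}, Theorem~4). Take a
strongly connected graph that is not a single cycle, and positive integers $n_u$
indexed by its nodes. Assume that each $n_u$ is at most the sum of $n_{u'}$ over
the edges $u\to u'$, and at most the sum of $n_{u'}$ over the edges $u'\to u$.
Then the edges can be given linear maps between the spaces $\mathbb C^{n_u}$ that
preserve no family of subspaces except the zero family and the full one. This
property is Zariski open, so the maps can be taken real.

The choice $n_u=4$ on the closure and $n_u=2$ elsewhere meets these assumptions. A
nonzero subspace at any node generates the full family. Hence the cycles on each
node act irreducibly, and any two nodes are joined by a nonzero product. Scale the
maps to have norm at most one. Add a direct summand $\R^2$ at each node outside
the closure. On these summands, let the edges of $c$ act by $R$ and all other
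edges by zero. The resulting system has dimension $4$, grows linearly, and is a
counterexample.
\end{proof}

\section{The optimality of the dead-beat horizon for a given automaton}
\label{sec:deadbeat}

We now consider Theorem~\ref{thm:pmj2}. Subsection~\ref{sub:general} states the
result and settles the case of distinct labels. The reduction follows in
Subsection~\ref{sub:proof2}.

\subsection{General results}\label{sub:general}

\begin{theorem}\label{thm:deadbeat}
From a projector problem $\Pi$ one can compute a nondeterministic automaton
$\graph$ on $4r+2+|Q|$ nodes such that, with constants depending on $\Pi$,
\begin{enumerate}
\item[(a)] $d_\graph(n)=O(\sqrt n)$ in all cases;
\item[(b)] $d_\graph(n)=O(1)$ if $\Pi$ is solvable;
\item[(c)] $d_\graph(n)=\Omega(\sqrt n)$ if $\Pi$ is contradictory.
\end{enumerate}
Consequently, no algorithm decides whether the slack of a given automaton is
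bounded.
\end{theorem}

These automata have no redundant nodes. Indeed, $h_\graph$ depends only on the
accepted sequences. By (a) and Theorem~\ref{thm:pmj2}, no automaton with fewer
nodes accepts the same ones.

Upper bounds on the horizon come from the usual flag argument for nilpotent
matrices, applied at each node. For $\tau\ge0$, let
$$\subs F_v(\tau)=\{x\in\R^n:\ A_px=0\text{ for all paths $p$ of length $\tau$
leaving $v$}\},$$
with $\subs F_v(0)=\{0\}$. These spaces increase with $\tau$, and
\begin{equation}\label{eq:flag}
x\in\subs F_v(\tau+1)\iff A_\sigma x\in\subs F_w(\tau)\text{ for all edges }
(v,w,\sigma)\text{ leaving }v.
\end{equation}
A system with horizon $h$ has a path of length $h-1$ carrying a trajectory that
does not vanish. Fix such a \emph{critical path} and number it backwards. It visits
the nodes $v_h,\dots,v_1$ with states $x_h,\dots,x_1\neq0$. Let $c_v(\tau)$ be the
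number of indices $\theta\le\tau$ with $v_\theta=v$.

\begin{lemma}\label{lem:flag}
Let $D=n|V|-h$. Each $x_\tau$ lies in $\subs F_{v_\tau}(\tau)$, and the states at
the visits to any one node are linearly independent. For every node $v$ and
$0\le\tau\le h$,
$$n-D\le c_v(h)\le n,\qquad c_v(\tau)\le\dim\subs F_v(\tau)\le c_v(\tau)+D.$$
\end{lemma}
\begin{proof}
If $x_\tau\notin\subs F_{v_\tau}(\tau)$, some path of length $h$ has a nonzero
product, which is impossible. The rest of the critical path shows that
$x_\tau\notin\subs F_{v_\tau}(\tau-1)$. So $\subs F_v$ grows at each visit to $v$.
This gives the independence, and
$$c_v(\tau)\le\dim\subs F_v(\tau)\le n-\big(c_v(h)-c_v(\tau)\big).$$
In particular $c_v(h)\le n$. Since $\sum_vc_v(h)=n|V|-D$, also $c_v(h)\ge n-D$.
\end{proof}

For lower bounds we reverse this argument. A \emph{schedule} assigns a basis of
$\R^n$ to each node and totally orders the \emph{slots} $(v,j)$, where $(v,j)$
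stands for the $j$th basis vector at $v$. An edge $(v,w,\sigma)$ \emph{goes
forward} if $A_\sigma$ maps each slot of $v$ into the span of later slots of $w$.
A \emph{run} is an increasing sequence of slots, with an edge chosen between the
nodes of any two consecutive slots. It is \emph{realized} if each chosen edge maps
its slot to the next one.

\begin{lemma}\label{lem:schedule}
If all edges go forward and a run with $\ell$ slots is realized, then
$h_\graph(n)\ge\ell$. For any schedule and run, the matrices of the private labels
can be chosen so that their edges meet both requirements.
\end{lemma}
\begin{proof}
There is no increasing sequence of $n|V|+1$ slots, so the system is dead-beat
stable. The run gives a nonzero product of length $\ell-1$. For a private label,
map a slot to the next slot of the run if the run leaves it through that edge, and
to zero otherwise.
\end{proof}

These two lemmas suffice when no label is shared. A \emph{cycle cover} is a set of
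node-disjoint cycles, each without repeated nodes, that together contain all nodes.

\begin{proposition}\label{prop:cover}
If $\graph$ has no cycle cover, then $d_\graph(n)\ge n-1$. If it has a cycle cover
and distinct labels, then $d_\graph(n)\le|V|^2$. For distinct labels, the
boundedness of the slack is thus decidable in polynomial time.
\end{proposition}
\begin{proof}
A cycle cover is a perfect matching between nodes and their out-neighbours. If
there is none, Hall's theorem gives a set $V'$ of nodes with fewer than $|V'|$
out-neighbours. By Lemma~\ref{lem:flag}, a critical path visits $V'$ at most
$n(|V'|-1)+1$ times. So $h\le n|V|-n+1$.

If there is a cycle cover, we may assume $n>|V|$. Go around each of its cycles
$n-|V|$ times, and link consecutive cycles by shortest paths. This path visits
each node between $n-|V|$ and $n$ times. Give each visit its own slot, order these
slots along the path, and apply Lemma~\ref{lem:schedule}.
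\end{proof}

\subsection{The proof of Theorem \ref{thm:deadbeat}}\label{sub:proof2}

The automaton has a node $z_s$ for each $s\in Q$, and two \emph{rings} with $2r+1$
nodes each:
$$
\begin{aligned}
Y:\quad& y_0\to y_1\Rightarrow y_1'\to y_2\Rightarrow y_2'\to\cdots\to
y_r\Rightarrow y_r'\to y_0,\\
U:\quad& u_0\to u_1\Rightarrow u_1'\to u_2\Rightarrow u_2'\to\cdots\to
u_r\Rightarrow u_r'\to u_0.
\end{aligned}
$$
In each ring, the $i$th double arrow stands for parallel edges labeled by the
symbols of $Q_i$. The edge $y_r'\to y_0$ has a new label $e$. The other single
arrows have private labels. The remaining edges are:
\begin{enumerate}
\item[(E1)] $(y_0,y_i',s)$ and $(u_i,u_0,s)$, for $s\in Q_i$;
\item[(E2)] $(u_i,z_s,s)$ for $s\in Q_i$, and $(z_s,y_j',t)$ for $(s,t)\in C$ with
$t\in Q_j$;
\item[(E3)] $(y_0,u_0,e)$;
\item[(E4)] edges with private labels $z_s\to z_t$, $\ z_s\to y_1'$,
$\ y_0\to u_0$ and $u_1\to z_s$, for all $s,t\in Q$.
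\end{enumerate}
A solution of $\Pi$ will let a trajectory use nearly all of $Y$ and then nearly
all of $U$. In general, a trajectory can instead alternate between the rings. Short
stays waste slots at each change of ring, while long stays yield approximate
solutions of $\Pi$. The order $\sqrt n$ is where these two effects balance.

In the two schedules below, each slot of a ring belongs to a \emph{round}, which
is an integer. The \emph{ring order} compares rounds first. Within a round it
follows $y_1,y_1',\dots,y_r',y_0$ on $Y$, and $u_1,u_1',\dots,u_r',u_0$ on $U$.

\begin{proof}[Proof of (a)]
Let $n$ be large and $\beta=\lceil\sqrt n\,\rceil$. Use the canonical basis at
every node. Take $A_s=I$ for all $s\in Q$. Let $A_e$ map the $j$th basis vector to
the $(j+\beta)$th, or to zero if $j+\beta>n$.

The slot $(v,j)$ has round $j$ if $v\in Y\setminus\{y_0\}$, and round $j-\beta$ at
all other nodes, including the $z_s$. A slot of round $\lambda$ belongs to the
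\emph{phase} $\lceil\lambda/\beta\rceil$. Order the slots by phase. Within a phase,
put first the slots of $Y$ in ring order, then those of $U$ in ring order, then
those of the nodes $z_s$.

The ring edges with shared labels, and the edges $(u_i,u_0,s)$ and $(u_i,z_s,s)$,
lead to a later slot of the same round. The edges $(y_0,y_i',s)$, $(z_s,y_j',t)$
and $(y_0,u_0,e)$ raise the round by $\beta$, and so lead to the next phase. All
these edges go forward.

In the phases $1,\dots,\lfloor n/\beta\rfloor-1$, every node has a slot in every
round. In each of them, the run starts at $y_1'$ in the first round and follows $Y$
up to $y_0$ in the last round. It moves to $u_0$ in the first round and follows $U$
up to $u_1$ in the last round. It then visits all slots of the nodes $z_s$ in this
phase, and moves to the next phase. All moves off the rings use (E4).

This run is realized, and visits each node at least
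$(\beta-2)(n/\beta-2)=n-O(\sqrt n)$ times. Lemma~\ref{lem:schedule} gives (a).
\end{proof}

\begin{proof}[Proof of (b)]
Take a solution on $\R^k$. Padding matrices with zeros shows that $h_\graph$ is
nondecreasing. So we may assume that $n\ge4k$ is a multiple of $k$. Let
$A_s=P_s\oplus\dots\oplus P_s$, with $n/k$ blocks.

For each $i$, choose a basis of $\R^k$ adapted to the decomposition
$\bigoplus_{s\in Q_i}\im P_s$. Repeat it block by block to obtain the basis at
$y_i,y_i',u_i,u_i'$. Use the canonical basis at $y_0$ and $u_0$. At $z_s$, use a
basis of $\Ker A_s$ (the \emph{kernel slots}) and a basis of $\im A_s$ (the
\emph{image slots}).

A ring slot $(v,j)$ has round $j-k$ if $v=y_0$, round $j+k$ if $v=u_0$, and round
$j$ otherwise. Put first all kernel slots, then the slots of $Y$ in ring order,
then those of $U$ in ring order, and last all image slots.

A ring edge labeled $s$ maps a slot to zero or to the next slot of the same round.
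For each slot of $y_i$ or $u_i$, exactly one $s\in Q_i$ does the latter. The edges
(E1) keep a vector in its block, so they lower its index by less than $k$ and
raise its round. The edge $(u_i,z_s,s)$ leads to image slots. The edge
$(z_s,y_j',t)$ vanishes on image slots because $P_tP_s=0$, and kernel slots precede
all slots of $Y$. Thus all these edges go forward.

The run visits all kernel slots. It follows $Y$ from $y_1'$ in round $k+1$ to
$y_0$ in round $n-k$, and then $U$ from $u_0$ in round $k+1$ to $u_1$ in round
$n-k$. It ends by visiting all image slots. Again, all moves off the rings use
(E4). Define $A_e$ as if $e$ were private to $y_r'\to y_0$. The edge (E3) goes
forward whatever $A_e$ is, since $Y$ precedes $U$.

This run is realized, and visits each node at least $n-2k-2$ times.
Lemma~\ref{lem:schedule} gives (b).
\end{proof}

\begin{proof}[Proof of (c)]
Take a dead-beat stable system with horizon $h=n|V|-D$, and a critical path. Put
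$$\Delta=(2r+1)(D+1).$$
We show that $n\le(2\kappa+2)\Delta^2$, with $\kappa$ from Lemma~\ref{lem:round}.
This implies (c).

\emph{Claim 1: The visits of the critical path to each ring split into at most
$\Delta$ stretches that follow the arrows of the ring. Hence, for $v,v'$ on the
same ring and $0\le\tau\le h$,}
\begin{equation}\label{eq:sync}
|c_v(\tau)-c_{v'}(\tau)|\le\Delta.
\end{equation}

For each arrow of a ring, either its source has no other out-neighbour or its
destination has no other in-neighbour. The latter holds for $y_0\to y_1$ and
$u_i\Rightarrow u_i'$, and the former for all other arrows. By
Lemma~\ref{lem:flag}, each arrow is therefore traversed at least $n-D-1$ times.
A ring node is visited at most $n$ times, so at most $D+1$ maximal stretches end
there. This bounds the number of stretches. A stretch, or a consecutive part of
one, visits any two nodes of its ring equally often up to one visit. This gives
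\eqref{eq:sync}.

\emph{Claim 2: There is $\tau\in\{1,\dots,h\}$ with}
$$\dim\subs F_{u_0}(\tau)-\dim\subs F_{y_0}(\tau)\ge n/\Delta-2\Delta.$$

The edge $y_r'\to y_0$ is traversed at least $n-D-1$ times, and the resulting
states are independent. So $\dim\Ker A_e\le D+1$. By (E3) and \eqref{eq:flag},
$A_e\subs F_{y_0}(\theta)\subseteq\subs F_{u_0}(\theta)$ for all $\theta$.
Lemma~\ref{lem:flag} then yields
$$c_{u_0}(\theta)-c_{y_0}(\theta)\ge-(2D+1)\ge-\Delta\qquad(0\le\theta\le h).$$
By Claim 1, some stretch on $U$ contains at least $(n-D)/\Delta$ visits to $u_0$.
Let its indices be $\theta+1,\dots,\tau$. It does not visit $y_0$, so
$$c_{u_0}(\tau)-c_{y_0}(\tau)\ge(n-D)/\Delta-\Delta.$$
Passing to dimensions loses at most $D$, and $D+D/\Delta\le\Delta$. This proves
the claim.

Fix this $\tau$, and write $\Phi=\subs F_{u_0}(\tau)$ and
$\Phi'=\subs F_{y_0}(\tau)$. Let $\subs W=(\Phi+\Phi')/\Phi'$, with quotient map
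$\pi$. By Claim 2, $\dim\subs W\ge n/\Delta-2\Delta$. For $s\in Q_i$, define
$$\subs U_s=\pi\big(A_s\subs F_{u_i}(\tau+1)\big),\qquad
\subs K_s=\pi\big(\{x\in\Phi+\Phi':A_sx\in\subs F_{y_i'}(\tau-1)\}\big).$$
By (E1) and \eqref{eq:flag}, the first space in parentheses lies in $\Phi$, and
the second contains $\Phi'$.

\emph{Claim 3: These subspaces satisfy the assumptions of Lemma~\ref{lem:round}
with $\delta=2\Delta$.}

Let $(s,t)\in C$, with $s\in Q_i$ and $t\in Q_j$. The edges (E2) give
$A_tA_s\subs F_{u_i}(\tau+1)\subseteq\subs F_{y_j'}(\tau-1)$. Hence
$\subs U_s\subseteq\subs K_t$.

The only edges leaving $y_i$ are $(y_i,y_i',s)$ with $s\in Q_i$. By
\eqref{eq:flag}, we get $\Phi'\subseteq\subs F_{y_i}(\tau)$ and
$\bigcap_{s\in Q_i}\subs K_s\subseteq\subs F_{y_i}(\tau)/\Phi'$. By
Lemma~\ref{lem:flag} and \eqref{eq:sync}, this quotient has dimension at most
$$c_{y_i}(\tau)+D-c_{y_0}(\tau)\le2\Delta.$$

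The only edges entering $u_i'$ are $(u_i,u_i',s)$ with $s\in Q_i$. Take a visit
$v_\theta=u_i'$ with $\theta\le\tau$ and $\theta<h$. Its state is
$x_\theta=A_sx_{\theta+1}$ for some $s\in Q_i$, and
$x_{\theta+1}\in\subs F_{u_i}(\tau+1)$. These states are independent, so
$$\dim\sum_{s\in Q_i}A_s\subs F_{u_i}(\tau+1)\ge c_{u_i'}(\tau)-1
\ge c_{u_0}(\tau)-\Delta-1\ge\dim\Phi-2\Delta.$$
Since $\pi(\Phi)=\subs W$, the space $\sum_{s\in Q_i}\subs U_s$ has codimension at
most $2\Delta$ in $\subs W$. This proves the claim.

Lemma~\ref{lem:round}(b) now gives $n/\Delta-2\Delta\le2\kappa\Delta$, as required.
\end{proof}

By (b) and (c), an algorithm deciding whether the slack is bounded would
contradict Lemma~\ref{lem:insep}. This completes the proof of
Theorem~\ref{thm:deadbeat}.

\subsection{Example: a square-root term on seven nodes}

Take $Q=Q_1=\{s\}$ and $C=\{(s,s)\}$. This problem asks for $P_s=I$ and $P_s^2=0$,
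so it is contradictory. Its automaton has the nodes
$y_0,y_1,y_1',u_0,u_1,u_1',z$ and the following edges:
$$
\begin{array}{ll}
\text{label }s:& y_1\to y_1',\quad y_0\to y_1',\quad u_1\to u_1',\quad
u_1\to u_0,\quad u_1\to z,\quad z\to y_1';\\[2pt]
\text{label }e:& y_1'\to y_0,\quad y_0\to u_0;\\[2pt]
\text{private labels}:& y_0\to y_1,\quad u_0\to u_1,\quad u_1'\to u_0,\quad
z\to z,\quad z\to y_1',\quad y_0\to u_0,\quad u_1\to z.
\end{array}
$$
By Theorem~\ref{thm:deadbeat}, its worst-case horizon is
$$h_\graph(n)=7n-\Theta(\sqrt n).$$
This order of growth is caused by the two shared labels. The two rings and the
loop on $z$ form a cycle cover, so with distinct labels the same graph would have
slack at most $49$, by Proposition~\ref{prop:cover}.

\section{Conclusion}

We examined how far the boundedness criterion and the dead-beat horizon of
\cite{PMJ} can be sharpened for a given automaton. With distinct labels,
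unavoidability can be weakened exactly to unavoidability of the closure, and $n|V|$
is optimal up to an additive constant exactly when there is a cycle cover. With
shared labels, both questions are undecidable.\\
Two problems remain. The automata of Theorem~\ref{thm:deadbeat} are
nondeterministic and use many modes, and we do not know whether the boundedness of
the slack is undecidable for deterministic automata on two modes. Moreover, they
all satisfy $h_\graph(n)\sim n|V|$, so that theorem concerns the second-order term
of the horizon. We do not know whether one can decide if $n|V|$ can be improved by
a constant factor for a given automaton.

\end{document}
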